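\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\MS}{\mathbb{S}}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathcal E}
\newcommand{\I}{\mathcal I}
\newcommand{\ip}[1]{\langle #1\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{A phase transition for the PCM quantization error on cones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{center}
\parbox{11cm}{{\it Abstract}\quad
For equidistributed unit-norm tight frames in $\R^d$, redundancy cannot reduce the worst-case error of PCM with step $\delta$ and linear reconstruction below the order $\delta^{(d+1)/2}$. We ask what the best frame can do if the signal has norm between $1$ and $2$ and lies in a circular cone of half-angle $\theta$. The dimension $d\ge2$ is fixed, $\delta\to0$, and the frame may have any size and depend on $\delta$ and $\theta$. We find a phase transition at $\theta=\arccos(1/\sqrt d)$. Above this angle the least worst-case error has order $\delta^{(d+1)/2}$, at this angle it has order $\delta^{(d+2)/2}\sqrt{\log(1/\delta)}$, and below it the error is exponentially small in $1/\delta$. We determine the constants in the first two cases, and the exponential rate to leading order near the critical angle. Nonnegative signals are exactly critical for $d=2$ and admit exponential accuracy for $d\ge3$.}
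\end{center}
\begin{center}
\vspace{0.2cm}
\parbox{11cm}{{\it Key words and phrases}\quad Unit-norm tight frames; PCM quantization error; Bessel functions; Harmonic measure}
\end{center}
\begin{center}
\vspace{0.2cm}
\parbox{11cm}{{\it AMS Subject Classification 2020}\quad 42C15; 42B10; 33C10; 30D15}
\end{center}

\section{Introduction}

The most direct way to digitize a signal $x\in\R^d$ is to take linear measurements of it and round each of them. A family $\F=\{e_j\}_{j=1}^N$ of unit vectors is a {\em unit-norm tight frame} if
$$x=\frac dN\sum_{j=1}^N\ip{x,e_j}e_j\qquad\text{for all }x\in\R^d .$$
Pulse Code Modulation (PCM) with step $\delta>0$ replaces each coefficient $t$ by $Q_\delta(t)=\delta\lfloor t/\delta+1/2\rfloor$. Linear reconstruction then has the error
$$E_\delta(x,\F):=\Big\|x-\frac dN\sum_{j=1}^NQ_\delta(\ip{x,e_j})e_j\Big\|,$$
where $\|\cdot\|$ is the Euclidean norm. The {\em White Noise Hypothesis} treats the rounding errors as independent uniform variables (see \cite{Bennett,GVT,JWW}). It predicts the mean square error $d^2\delta^2/(12N)$ for every such frame. For fixed $\delta$ and large $N$ the prediction fails, as the following theorem shows. Its upper bound is due to Wang and Xu, and its lower bound to Wang and Xu for $d=2$ and to Zhou and Xu for $d>2$.

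\begin{theorem}[\cite{WX,ZX}]\label{th:old}
Let $\F_n$ be unit-norm tight frames which are asymptotically equidistributed on $\MS^{d-1}$. Then, for $x\neq0$,
$$\lim_{n\to\infty}E_\delta(x,\F_n)\le C_d\,\frac{\delta^{(d+1)/2}}{\|x\|^{(d-1)/2}} .$$
The reverse inequality holds with another positive constant if $\|x\|/\delta$ is large and its fractional part lies in a suitable interval depending on $d$.
\end{theorem}

Wang and Xu also proved that, in the plane, no unit-norm tight frame improves on the order $\delta^{3/2}$ on average over all directions of $x$, and they conjectured the analogous optimality in $\R^d$. Melnykova and Y{\i}lmaz \cite{MY} found an error term that does not vanish with $N$ for Gaussian random frames.

Often the direction of the signal is partly known. For instance, its entries may be nonnegative. {\em How much must be known about the direction before a tight frame can pass below the floor $\delta^{(d+1)/2}$, and how does the floor give way?} We have not found this question in the literature. For a compact set $K$ put
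$$\E_\delta(K):=\inf_{\F}\ \sup_{x\in K}E_\delta(x,\F),$$
where $\F$ runs over the unit-norm tight frames of all sizes. Our main example is
$$K_\theta:=\{x\in\R^d:\ 1\le\|x\|\le2,\ x_1\ge\|x\|\cos\theta\},\qquad 0<\theta\le\pi/2 .$$

Let $\nu$ be the uniform probability measure on $\MS^{d-1}$, and write $t_\pm=\max(\pm t,0)$. For $0<\theta<\pi$ set
$$q_\theta(z):=z_1^2-\cos^2\theta,\qquad m(\theta):=\int(q_\theta)_+\,d\nu,\qquad\kappa(\theta):=\frac{1/d-\cos^2\theta}{m(\theta)} .$$
The Bessel series of \cite{ZX} leads to the periodic function
$$h(r):=\frac{\Gamma(d/2)}{\pi^{d/2+1}}\sum_{k=1}^\infty\frac{(-1)^{k+1}}{k^{(d+1)/2}}\sin\Big(2\pi kr-\frac{(d-1)\pi}4\Big).$$
We put $A_d:=d\max|h|$. By \eqref{eq:unif} below, the limiting error of equidistributed frames has maximum $(A_d+o(1))\delta^{(d+1)/2}$ on every $K_\theta$. Finally, let
$$\theta_d:=\arccos\frac1{\sqrt d},\qquad \ell:=\frac1\pi\sqrt{2\delta\log(1/\delta)} .$$

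\begin{theorem}\label{th:main}
Fix an integer $d\ge2$ and $0<\epsilon<1$.
\begin{enumerate}
\item[(i)] As $\delta\to0$, uniformly for $\theta_d-(1-\epsilon)\ell\le\theta\le\pi/2$,
$$\E_\delta(K_\theta)=(1+o(1))\,A_d\,\kappa(\theta+\ell)\,\delta^{(d+1)/2}.$$
\item[(ii)] There are $\alpha_0,\delta_0>0$ such that, if $\delta<\delta_0$ and $\theta=\theta_d-\alpha$ with $\ell\le\alpha\le\alpha_0$, then
$$\delta^{d/2}e^{-(\pi^2/2+\epsilon)\alpha^2/\delta}\ \le\ \E_\delta(K_\theta)\ \le\ \delta^{d/2}e^{-(\pi^2/2-\epsilon)\alpha^2/\delta}.$$
\end{enumerate}
\end{theorem}

Thus the cone behaves as if it were wider by $\ell$. For fixed $\theta>\theta_d$, the best frames improve on equidistributed ones only by the factor $\kappa(\theta)$, which equals $1$ at $\theta=\pi/2$. At the critical angle a new order appears:
\begin{equation}\label{eq:crit}
\E_\delta(K_{\theta_d})\sim\frac{2\sqrt{2(d-1)}\,A_d}{\pi d\,m(\theta_d)}\ \delta^{(d+2)/2}\sqrt{\log(1/\delta)} .
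\end{equation}
For $d=3$ we have $A_3=1/4$ and $\theta_3\approx54.7^\circ$, and the constant in \eqref{eq:crit} is $3\sqrt3/(2\pi)$. For fixed $t\ge1$ and $\theta=\theta_d-t\ell$, part (ii) gives the error $\delta^{d/2+t^2+o(1)}$.

The next theorem covers every fixed $\theta<\theta_d$, since there is an orthonormal basis whose vectors all make the angle $\theta_d$ with the first axis.

\begin{theorem}\label{th:exp}
Let $d\ge2$, let $\Omega\subset\MS^{d-1}$ be closed with nonempty interior, and put $K=\{r\zeta:1\le r\le2,\ \zeta\in\Omega\}$. Suppose that some unit-norm tight frame has no vector in $\Omega\cup(-\Omega)$. Then there are $c,C>0$ such that
$e^{-C/\delta}\le\E_\delta(K)\le e^{-c/\delta}$ for all small $\delta$.
\end{theorem}

\begin{corollary}\label{co:pos}
Let $K_+=\{x\in[0,\infty)^d:1\le\|x\|\le2\}$ and let $\delta\to0$. If $d=2$, then
$\E_\delta(K_+)\sim2\sqrt2\,A_2\,\delta^2\sqrt{\log(1/\delta)}$. If $d\ge3$, then $\log(1/\E_\delta(K_+))$ is of exact order $1/\delta$.
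\end{corollary}

The floor at $x$ is produced by the frame vectors nearly parallel to $\pm x$. One would like to move them out of the cone, but tightness forces the mean of $z_1^2$ over the frame to be $1/d$. This explains the angle $\theta_d$. The critical cone is one of the zero-trace quadrics that Kutyniok, Okoudjou, Philipp and Tuley \cite{KOPT} found to govern the scalability of frames. The main work is to find how closely the frame vectors may approach the cone from outside. We bound this distance from below by harmonic measure, and attain the bound with a power of a modified Coulomb wave function. Factors like the exponential in (ii) are familiar from fast controls for the Schr\"odinger equation \cite{Miller}, but we use no result from that theory.

We do not estimate the number of frame vectors needed, and we do not determine the exact exponential rate for a fixed $\theta<\theta_d$.

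Section 2 fixes notation and recalls classical facts. Theorem \ref{th:main} is proved in Section 3, and Theorem \ref{th:exp} and Corollary \ref{co:pos} in Section 4.

\section{Preliminaries}

Throughout, $R:=1/\delta$, $\rho:=2\pi R$ and $H:=\max|h|>0$. Note that
\begin{equation}\label{eq:ell}
\tfrac12\pi^2R\ell^2=\log R .
\end{equation}
The constants $c,C>0$ may depend on $d$ and on the parameters that are held fixed, but not on $R$ or on the measures considered.

\medskip
{\bf Frames and measures.}
A probability measure $\mu$ on $\MS^{d-1}$ is {\em isotropic} if $\int zz^Td\mu=I/d$. A family of unit vectors $\F$ is a tight frame exactly when its normalized counting measure $\mu_\F$ is isotropic. With $\psi(t):=t-\lfloor t+1/2\rfloor$, define
$$f_\mu(x):=\int\psi(\ip{x,z})\,z\,d\mu(z),\qquad g_\mu(x):=\int\sin(\ip{x,z})\,z\,d\mu(z).$$
Then $E_\delta(x,\F)=d\delta\|f_{\mu_\F}(Rx)\|$. The Fourier series of $\psi$ converges boundedly, and it gives
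\begin{equation}\label{eq:series}
f_\mu(x)=\sum_{k=1}^\infty\frac{(-1)^{k+1}}{\pi k}\,g_\mu(2\pi kx)
\end{equation}
for almost every $x$. If $\mu$ is absolutely continuous, \eqref{eq:series} holds for every $x$ and $f_\mu$ is continuous.

We call $\mu$ {\em zonal} if it is invariant under $z\mapsto-z$ and under the orthogonal maps fixing $(1,0,\dots,0)$. Such a measure is determined by the distribution of $\phi:=\arccos|z_1|\in[0,\pi/2]$. A zonal probability measure is isotropic if and only if $\int z_1^2\,d\mu=1/d$.

\medskip
{\bf Bessel functions.} (see \cite[Chapter 10]{DLMF})
For $n\ge1$ and $\lambda\in\mathbb C$, let $\I_n(\lambda)$ be the mean of $e^{\lambda\omega_1}$ over $\omega\in\MS^{n-1}$. It equals $\Gamma(n/2)(2/\lambda)^{n/2-1}I_{n/2-1}(\lambda)$, and the large argument expansions give
\begin{align}
|\I_n(\lambda)|+|\I_n'(\lambda)|&\le C(1+|\lambda|)^{-(n-1)/2}e^{|\Re\lambda|},&&\lambda\in\mathbb C,\label{eq:Iup}\\
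\I_n(\lambda)&\ge c(1+\lambda)^{-(n-1)/2}e^{\lambda},&&\lambda\ge0.\label{eq:Ilow}
\end{align}
For a unit vector $\zeta$ we have $g_\nu(s\zeta)=\Gamma(d/2)(2/s)^{d/2-1}J_{d/2}(s)\zeta$. Also
$$J_{d/2}(s)=\sqrt{2/(\pi s)}\,\sin\big(s-(d-1)\pi/4\big)+O(s^{-3/2}).$$
Inserting these in \eqref{eq:series}, as in \cite{ZX}, yields
\begin{equation}\label{eq:unif}
f_\nu(r\zeta)=r^{-(d-1)/2}\big(h(r)+O(1/r)\big)\zeta,\qquad r\ge1 .
\end{equation}

\medskip
{\bf The Poisson inequality.} (see \cite[Chapter III]{Koosis})
Let $G$ be holomorphic near the closed right half-plane and polynomially bounded on it. If $|G|\le1$ on the imaginary axis, then
\begin{equation}\label{eq:poisson}
\log|G(\lambda)|\le\frac1\pi\int_\R\frac{\lambda}{\lambda^2+s^2}\log|G(is)|\,ds,\qquad\lambda>0 .
\end{equation}

\section{Proof of Theorem \ref{th:main}}

We begin by passing from frames to measures. The projective correction used below is the one of Tyler \cite{Tyler} and Forster \cite{Forster}.

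\begin{lemma}\label{le:red}
\begin{enumerate}
\item[(a)] If $\mu$ is isotropic and absolutely continuous and $K$ is compact, then $\E_\delta(K)\le d\delta\max_{RK}\|f_\mu\|$.
\item[(b)] If a unit-norm tight frame $\F$ satisfies $E_\delta(\cdot,\F)\le d\delta V$ on $K_\theta$, then there is a zonal isotropic $\mu$ with
\begin{equation}\label{eq:V}
\|f_\mu\|\le V\quad\text{almost everywhere on }RK_\theta .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Choose normalized counting measures $\mu_N$ tending weakly to $\mu$. For a symmetric matrix $B$ of trace zero put $T_Bz=e^Bz/\|e^Bz\|$ and
$$\Psi(B)=\int(T_Bz)(T_Bz)^Td\mu(z)-I/d .$$
Define $\Psi_N$ in the same way from $\mu_N$. These maps take the space of such matrices to itself, and $\Psi_N\to\Psi$ in $C^1$ near $0$. We have $\Psi(0)=0$ and
$$\operatorname{tr}\big(B\,D\Psi(0)[B]\big)=2\int\big(\|Bz\|^2-\ip{Bz,z}^2\big)d\mu>0\qquad(B\ne0),$$
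because the eigenvectors of $B$ form a null set. By the inverse function theorem there are $B_N\to0$ with $\Psi_N(B_N)=0$ for large $N$. The images $\mu_N'$ of $\mu_N$ under $T_{B_N}$ therefore come from unit-norm tight frames, and they tend weakly to $\mu$.

For every $x$, the set where $\ip{x,z}\in\frac12+\mathbb Z$ is $\mu$-null. Hence $f_{\mu_N'}(x_N)\to f_\mu(x)$ whenever $x_N\to x$. So $f_{\mu'_N}\to f_\mu$ uniformly on $RK$.

(b) If $U$ is orthogonal, then $f_{U_*\mu_\F}(x)=Uf_{\mu_\F}(U^{-1}x)$. Moreover $f_{\mu_\F}$ is odd almost everywhere. It suffices to average $U_*\mu_\F$ over the group that defines zonal measures.
\end{proof}

The next lemma extends \eqref{eq:unif} to densities which may vary on the scale $r^{-1/2}$.

\begin{lemma}\label{le:stat}
Let $L\ge1$. Let $w$ be a smooth even function on $\MS^{d-1}$ with $|w|\le1$, whose derivatives of order $j$ are $O(L^{j-1})$ for $1\le j\le d+1$. Then, uniformly for $r\ge L^2$ and $\zeta\in\MS^{d-1}$,
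$$f_{w\nu}(r\zeta)=r^{-(d-1)/2}h(r)w(\zeta)\zeta+O(r^{-d/2}).$$
\end{lemma}

\begin{proof}
By \eqref{eq:series} and \eqref{eq:unif}, it is enough to show that
$$\int e^{is\ip{\zeta,z}}(w(z)-w(\zeta))\,z\,d\nu(z)=O(s^{-d/2}),\qquad s\ge L^2 .$$
Use a smooth dyadic partition of unity in the distance from $z$ to $\{\pm\zeta\}$. The amplitude is bounded by a constant times this distance, so distances $O(s^{-1/2})$ contribute $O(s^{-d/2})$.

On the piece where the distance is about $t=2^js^{-1/2}$, the amplitude has derivatives of order $i$ bounded by $Cts^{i/2}$ for $0\le i\le d+1$. The gradient of the phase has size about $st$. Each integration by parts therefore gains a factor $s^{1/2}/(st)=2^{-j}$. After $d+1$ of them, the piece contributes $O(t^d2^{-j(d+1)})=O(2^{-j}s^{-d/2})$. Now sum over $j$.
\end{proof}

Two lemmas restrict the measures that satisfy \eqref{eq:V}. The first limits their mass inside the cone. It is a weighted form of the averaging over directions used in \cite{WX} for $d=2$.

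\begin{lemma}\label{le:inside}
Let $R\geq1$ and $0<\theta\le\pi/2$, and let $\mu$ be a probability measure satisfying \eqref{eq:V}. Put $\eta:=VR^{(d-1)/2}/H$. Then
\begin{align}
\int(q_\theta)_+\,d\mu&\le(1+C/R)\,\eta\,m(\theta)+CR^{-1/2},\label{eq:in1}\\
\mu\{q_\theta\ge2b\}&\le C\eta+Cb^{-1}R^{-1/2},\qquad R^{-1/2}\le b\le1,\label{eq:in2}
\end{align}
where $C$ depends only on $d$.
\end{lemma}

\begin{proof}
Let $w\ge0$ be as in Lemma \ref{le:stat}, with $L\le R^{1/2}$, and supported in $\{q_\theta\ge0\}$. For $r\ge R$, Fubini's theorem gives
\begin{align*}
\int\ip{f_\mu(r\zeta),\zeta}w(\zeta)\,d\nu(\zeta)&=\int\ip{f_{w\nu}(rz),z}\,d\mu(z)\\
&=r^{-(d-1)/2}h(r)\int w\,d\mu+O(r^{-d/2}).
\end{align*}
Since $f_\mu$ is odd almost everywhere, the left side has modulus at most $V\int w\,d\nu$ for almost every $r\in[R,R+1]$. Let $r$ tend to a point where $|h|=H$. This gives
$$\int w\,d\mu\le(1+C/R)\,\eta\int w\,d\nu+CR^{-1/2}.$$
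Fix a smooth $\chi:\R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. The function $w=q_\theta\,\chi(R^{1/2}q_\theta)$ lies between $(q_\theta)_+-2R^{-1/2}$ and $(q_\theta)_+$, and gives \eqref{eq:in1}. The function $w=b\,\chi(q_\theta/b)$ gives \eqref{eq:in2}.
\end{proof}

The second lemma limits the mass near the boundary of the cone, on both sides of it.

\begin{lemma}\label{le:gap}
Fix a compact interval $J\subset(0,\pi/2)$ and $\gamma>\pi^2/2$. There are $p,C>0$ with the following property. If $R$ is large, $\theta\in J$, $0\le a\le\pi/2$, and $\mu$ is a zonal probability measure satisfying \eqref{eq:V}, then
$$\mu\{\phi\ge\theta/2,\ |\phi-\theta|\le a\}\le C\big(e^{\gamma Ra^2}R^{(d-2)/2}V\big)^p .$$
\end{lemma}

\begin{proof}
We first separate the terms of \eqref{eq:series}. This can be done locally because the frame vectors have norm one. For an integer $k\ge1$ let
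$$\Lambda_k(\xi)=\left(\frac{\sin\pi\|\xi\|}{\|\xi\|(\|\xi\|^2-k^2)}\right)^{2d}(\xi_2^2+\dots+\xi_d^2)^d\ \xi .$$
This function is integrable on $\R^d$ and extends to an entire function of exponential type $2\pi d$. By the Paley--Wiener theorem, $\Lambda_k(\xi)=\int\Phi_k(y)e^{-2\pi i\ip{\xi,y}}dy$, where $\Phi_k$ is bounded and supported in $\|y\|\le d$.

For a unit vector $z$ and an integer $j\ne\pm k$ we have $\Lambda_k(jz)=0$, whereas $\Lambda_k(\pm kz)$ is a nonzero constant times $\pm(1-z_1^2)^dz$. So \eqref{eq:series} gives
\begin{equation}\label{eq:extract}
\int\Phi_k(y)\cdot f_\mu(x-y)\,dy=c_k\int\cos(2\pi k\ip{x,z})\,(1-z_1^2)^d\,d\mu(z)
\end{equation}
with a constant $c_k\ne0$.

Put $\beta=\theta-2d/R$ and $\zeta=(\cos\beta,\sin\beta,0,\dots,0)$. Consider the entire function
\begin{align*}
G(\lambda)&=\int e^{-\lambda(1-\ip{\zeta,z})}(1-z_1^2)^d\,d\mu(z)\\
&=e^{-\lambda}\int\cosh(\lambda\cos\beta\cos\phi)\,\I_{d-1}(\lambda\sin\beta\sin\phi)\sin^{2d}\phi\ d\mu .
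\end{align*}
If $R+d\le r\le2R-d$, the ball of radius $d$ about $r\zeta$ lies in $RK_\theta$. Since $\mu$ is even, \eqref{eq:extract} shows that
\begin{equation}\label{eq:Gsmall}
|G(is)|\le C_kV\qquad\text{if}\quad k(1+d/R)\le|s|/\rho\le k(2-d/R).
\end{equation}

The first formula for $G$ shows that $|G|\le1$ on the right half-plane. The second, with \eqref{eq:Iup}, shows that $|G(is)|\le C(1+|s|)^{-(d-2)/2}$ for all real $s$. Hence \eqref{eq:poisson} applies to $\widetilde G(\lambda)=c(1+\lambda)^{(d-2)/2}G(\lambda)$ if $c$ is small.

Since $2/\pi>\pi/\gamma$, we can fix a small $\tau>0$ and a large integer $k_0$ such that
$$\frac2\pi\int_1^{2k_0}\frac{\tau\,dt}{\tau^2+t^2}>p:=\frac{\pi\tau}{\gamma}.$$
The intervals in \eqref{eq:Gsmall} with $k\le k_0$ cover $[1,2k_0]$ up to a set of measure $O(1/R)$. On the corresponding part of the imaginary axis, $|\widetilde G|\le CR^{(d-2)/2}V$. Thus, for large $R$,
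$$\widetilde G(\tau\rho)\le\big(CR^{(d-2)/2}V\big)^p .$$
(This is trivial if the base is at least $1$.) On the other hand, \eqref{eq:Ilow} gives
$$\widetilde G(\tau\rho)\ge c\int_{\phi\ge\theta/2}e^{-\tau\rho(1-\cos(\phi-\beta))}\,d\mu .$$
If $|\phi-\theta|\le a$, then
$$\tau\rho(1-\cos(\phi-\beta))\le\pi\tau R(a+2d/R)^2\le p\gamma Ra^2+C .$$
The lemma follows.
\end{proof}

We now show that the constant $\pi^2/2$ cannot be improved. This requires a band-limited function that rises from an exponentially small size almost as fast as possible.

\begin{lemma}\label{le:P}
For every $0<\epsilon<1$ there are an entire function $P$, real on $\R$, and numbers $y_0>0$ and $M\ge(\pi/2-\epsilon)y_0$, such that
$$|P(y)|\le\frac{Ce^{|\Im y|}}{1+|y|}\quad(y\in\mathbb C),\qquad\max_\R|P|=1,$$
$$|P|<e^{-M}\ \text{ on }(-\infty,0],\qquad|P|<1\ \text{ on }[y_0,\infty).$$
\end{lemma}

\begin{proof}
Let $\epsilon_1>0$ be small and then let $T$ be large. The function
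$$F(y)=\int_\R e^{i(y\tanh t-Tt)}\,\frac{dt}{\cosh^2t}$$
is entire and real on $\R$, and $|F(y)|\le2e^{|\Im y|}$. At $y=T$ the phase $-T(t-\tanh t)$ has a single stationary point, of cubic type. Stationary phase gives $F(T)\sim2\pi\operatorname{Ai}(0)\,T^{-1/3}$.

For $y\le0$, move the path of integration to $\Im t=-(\pi/2-\epsilon_1)$. On this line $\Im\tanh t\le0$, so $|F(y)|\le C_{\epsilon_1}e^{-(\pi/2-\epsilon_1)T}$. Put
$$P_0(y)=F(y)\,\frac{\sin\epsilon_1(y-T)}{\epsilon_1(y-T)},\qquad P(y)=\frac{P_0(y/(1+\epsilon_1))}{\max_\R|P_0|}.$$
For $y\ge(1+\epsilon_1)T$ we have $|P_0(y)|\le2/(\epsilon_1^2T)<P_0(T)$. Hence $P$ has the stated properties with $y_0=(1+\epsilon_1)^2T$ and $M=(\pi/2-2\epsilon_1)T$.
\end{proof}

\begin{remark}
Up to normalization, $yF(y)$ is the regular Coulomb wave function of order zero with parameter $T/2$, and $e^{-\pi T/2}$ reflects the classical Gamow factor (see \cite[Chapter 33]{DLMF}).
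\end{remark}

\begin{lemma}\label{le:ring}
Fix a compact interval $J\subset(0,\pi/2)$ and $0<\gamma<\pi^2/2$. There are $B,a_0>0$ such that, whenever $\theta\in J$ and $BR^{-1/2}\le a\le a_0$, some absolutely continuous zonal probability measure $\sigma$ satisfies
\begin{equation}\label{eq:ring}
\int q_{\theta+a}\,d\sigma=0,\qquad\max_{RK_\theta}\|f_\sigma\|\le R^{-(d-2)/2}e^{-\gamma Ra^2}.
\end{equation}
\end{lemma}

\begin{proof}
It suffices to find $\sigma$ supported in $\{\phi\ge\theta\}$ with $\int q_{\theta+a}\,d\sigma\ge0$ and with the stated bound on $f_\sigma$. Indeed, apply this result on a slightly larger interval $J$, with $\theta+a$ in place of $\theta$. It gives a measure $\sigma'$ with $\int q_{\theta+a}\,d\sigma'\le0$ and with the same bound on $RK_{\theta+a}\supset RK_\theta$. A convex combination of $\sigma$ and $\sigma'$ then satisfies \eqref{eq:ring}.

Fix a small $\epsilon>0$ and take $P,y_0,M$ from Lemma \ref{le:P}. The set where $|P(y)|e^{-|\Im y|}\ge e^{-M}$ is compact and misses $(-\infty,0]$. It therefore misses a closed sector about this half-line. Fix $\vartheta<\pi/2$ close to $\pi/2$ and a small $s_1>0$, so that $1-\cos(te^{i\vartheta})$ lies in the sector for $0\le t\le s_1$, and $\theta+s_1<\pi/2$ for $\theta\in J$.

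Let $n$ be the largest even integer with $ny_0\le\rho\big(1-\cos((1-\epsilon)a)\big)$. Then $n$ is comparable to $Ra^2$. By the choice of $B$ and $a_0$, we may assume that $n$ is large and $n/\rho$ is small. Put
$$Y(s)=\frac\rho n(1-\cos s),\qquad W(s)=Y(s)^dP(Y(s))^n,\qquad Z=\int_0^{s_1}W(s)\,ds .$$
Let $\sigma$ be the zonal measure for which $\phi-\theta$ has the density $W/Z$ on $[0,s_1]$.

We first locate the mass of $\sigma$. The maximum of $|P|$ on $\R$ is attained at some $y_*\in(0,y_0)$, and $P(y)^n\ge c$ for $|y-y_*|\le1/n$. On $[0,s_1]$ the derivative $Y'$ is comparable to $(\rho Y/n)^{1/2}$. Hence
\begin{equation}\label{eq:Z}
Z\ge c\,(n\rho)^{-1/2}.
\end{equation}
Define $s_0\in(0,(1-\epsilon)a]$ by $Y(s_0)=y_0$. Then
$$\frac1Z\int_{s_0}^{s_1}sW(s)\,ds\le\frac{Cn}{Z\rho}\int_{y_0}^\infty y^dP(y)^n\,dy\le Cne^{-cn}a .$$
We have $\cos^2\phi\ge\cos^2(\theta+s_0)-(\phi-\theta-s_0)_+$. Therefore
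$$\int q_{\theta+a}\,d\sigma\ge c\epsilon a-Cne^{-cn}a\ge0$$
when $n$ is large.

We next estimate $g_\sigma(x)$. Suppose that $\|x\|=r\ge\rho$ and that $x$ makes an angle $\beta\le\theta$ with the first axis. Let $U(\phi)$ be the mean of $e^{-i\ip{x,z}}z$ over the points $z=(\cos\phi,\omega\sin\phi)$, $\omega\in\MS^{d-2}$. Then
$$g_\sigma(x)=-\frac1Z\Im\int_0^{s_1}W(s)U(\theta+s)\,ds .$$
With $\lambda=-ir\sin\beta\sin\phi$ and a unit vector $\omega_0\in\R^{d-1}$,
$$U(\phi)=e^{-ir\cos\beta\cos\phi}\big(\I_{d-1}(\lambda)\cos\phi,\ \omega_0\,\I_{d-1}'(\lambda)\sin\phi\big).$$
So $U$ is entire. We replace $[0,s_1]$ by the path $\Gamma$ consisting of the segment from $0$ to $s_1e^{i\vartheta}$, followed by the arc of $|s|=s_1$ back to $s_1$. For $s=u+iv\in\Gamma$, \eqref{eq:Iup} gives
$$\|U(\theta+s)\|\le C(1+r\sin\beta)^{-(d-2)/2}\,e^{-r\sin(\theta-\beta+u)\sinh v}.$$

On $\Gamma$, the modulus $|Y|$ is comparable to $\rho|s|^2/n$, and $n\Im Y=\rho\sin u\sinh v\ge0$. Moreover,
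$$|P(Y)|e^{-\Im Y}\le\min\{e^{-M},\,C/(1+|Y|)\}.$$
The first bound holds on the segment by the choice of $\vartheta$, and on the arc because $|Y|$ is large there. Use the second bound for $3d$ of the $n$ factors $P(Y)$, and the first for the others. With \eqref{eq:Z} we obtain
$$\|g_\sigma(x)\|\le C(n\rho)^{1/2}e^{-Mn}(1+r\sin\beta)^{-(d-2)/2}\,\mathcal T,$$
where
$$\mathcal T=\int_\Gamma\frac{|Y|^d}{(1+|Y|)^{3d}}\,e^{-D\sinh v}\,|ds|,\qquad D=r\sin(\theta-\beta+u)-\rho\sin u .$$
Note that $D\ge(r-\rho)\sin u\ge0$. There are three cases.
\begin{itemize}
\item If $\beta\ge\theta/2$ and $r\le2\rho$, we drop the exponential and get $\mathcal T\le C(n/\rho)^{1/2}$.
\item If $\beta\ge\theta/2$ and $r>2\rho$, then $D\sinh v\ge cr|s|^2$ on the segment and $D\sinh v\ge crv$ on the arc. So $\mathcal T\le Cr^{-1/2}$.
\item If $\beta<\theta/2$, then $D\ge cr$. The segment contributes at most $C\int_0^\infty(\rho t^2)^de^{-crt}dt\le Cr^{-d-1}$, and the arc at most $C(n/\rho)^{2d}/r$.
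\end{itemize}
In each case
$$\|g_\sigma(x)\|\le Cn^{2d+1}e^{-Mn}\rho^{-(d-2)/2}(\rho/r)^{1/2}.$$
Summing in \eqref{eq:series} gives $\|f_\sigma\|\le Cn^{2d+1}e^{-Mn}R^{-(d-2)/2}$ on $RK_\theta$. For small $a_0$,
$$Mn\ge(\pi/2-\epsilon)(1-\epsilon)^3\pi Ra^2-C .$$
If $\epsilon$ is small, the coefficient of $Ra^2$ exceeds $\gamma$. The excess absorbs the factor $Cn^{2d+1}$ when $B$ is large.
\end{proof}

All the ingredients are now in place.

\begin{proof}[Proof of Theorem \ref{th:main}]
With $\eta$ as in Lemma \ref{le:inside}, we have $d\delta V=\eta A_d\delta^{(d+1)/2}$.

(i) It is enough to treat sequences $\delta\to0$ and $\theta=\theta(\delta)$ along which
$$\theta\to\theta_*\in[\theta_d,\pi/2],\qquad(\theta-\theta_d)/\ell\to t\in(-1,\infty].$$
Then $\kappa(\theta+\ell)\ge c\ell$, so $R^{-1/2}=o(\kappa(\theta+\ell))$.

We start with the upper bound. If $\theta_*=\pi/2$, take $\mu=\nu$ in Lemma \ref{le:red}(a) and use \eqref{eq:unif}. Otherwise $\kappa(\theta_*)<1$. Fix a small $\epsilon_1>0$ and put $a=(1+\epsilon_1)\ell$. By \eqref{eq:ell} and Lemma \ref{le:ring}, there is a measure $\sigma$ with $\int q_{\theta+a}\,d\sigma=0$ and $\|f_\sigma\|\le R^{-d/2}$ on $RK_\theta$.

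Fix a smooth function $w$ of $z_1^2$, with $0\le w\le1$ and $\int wq_{\theta_*}d\nu\ge(1-\epsilon_1)m(\theta_*)$. Set
$$b=\frac{\int q_{\theta+a}\,d\nu}{\int wq_{\theta+a}\,d\nu},\qquad\mu=b\,w\nu+\Big(1-b\int w\,d\nu\Big)\sigma .$$
For small $\delta$ we have $0<b\le(1+C\epsilon_1)\kappa(\theta+\ell)<1$, with $C$ independent of $\epsilon_1$. So $\mu$ is an absolutely continuous zonal probability measure. It is isotropic because $\int q_{\theta+a}\,d\mu=\int q_{\theta+a}\,d\nu$. By Lemma \ref{le:stat},
$$\|f_\mu\|\le R^{-(d-1)/2}\big(bH+O(R^{-1/2})\big)\qquad\text{on }RK_\theta .$$
Apply Lemma \ref{le:red}(a) and let $\epsilon_1\to0$.

For the lower bound, let $\mu$ be a zonal isotropic measure satisfying \eqref{eq:V}. By Lemma \ref{le:red}(b), we must show that $\eta\ge(1-o(1))\kappa(\theta+\ell)$. We may assume that $\eta\le\kappa(\theta+\ell)$. Isotropy and \eqref{eq:in1} give
\begin{equation}\label{eq:key}
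(1+C/R)\,\eta\,m(\theta)\ge\frac1d-\cos^2\theta+\int(q_\theta)_-\,d\mu-CR^{-1/2}.
\end{equation}
If $t=\infty$, it is enough to discard the integral.

If $t<\infty$, then $\eta\le C\ell$, and so $R^{(d-2)/2}V\le CR^{-1}\sqrt{\log R}$. Fix $0<t_1<1$ and choose $\gamma>\pi^2/2$ with $\gamma t_1^2<\pi^2/2$. Lemma \ref{le:gap} and \eqref{eq:ell} show that $\mu\{|\phi-\theta|\le t_1\ell\}\to0$. Also $\mu\{\phi\le\theta-t_1\ell\}\to0$, by \eqref{eq:in2} with $b=c\ell$. Thus all but $o(1)$ of the mass lies in $\{\phi>\theta+t_1\ell\}$, and
$$\int(q_\theta)_-\,d\mu\ge\cos^2\theta-\cos^2(\theta+t_1\ell)-o(\ell).$$
The right side of \eqref{eq:key} is therefore at least $1/d-\cos^2(\theta+t_1\ell)-o(\ell)$. Letting $t_1\to1$ proves (i).

(ii) Since $R\alpha^2\ge2\pi^{-2}\log R$, constant factors can be absorbed into the exponentials. Apply Lemma \ref{le:ring} with $a=\alpha$ and $\gamma=\pi^2/2-\epsilon/2$. The resulting measure is isotropic because $\theta+a=\theta_d$. Lemma \ref{le:red}(a) now gives the upper bound.

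For the lower bound, let $\mu$ again be zonal and isotropic and satisfy \eqref{eq:V}. We may assume that $V\le R^{-(d-2)/2}e^{-\pi^2R\alpha^2/2}$. By \eqref{eq:ell}, this implies $\eta\le CR^{-1/2}$. Then \eqref{eq:in1} and isotropy give, uniformly in $\alpha\geq\ell$,
$$\int(q_\theta)_+\,d\mu=o(\alpha),\qquad\int(q_\theta)_-\,d\mu=\cos^2\theta-\cos^2(\theta+\alpha)+o(\alpha).$$
Choose $\epsilon_1>0$ and $\gamma>\pi^2/2$ with $\gamma(1+\epsilon_1)^2<\pi^2/2+\epsilon$, and put $a=(1+\epsilon_1)\alpha$. If $\alpha_0$ is small, then $a\le\theta/2$, and Markov's inequality gives
$$\mu\{\phi<\theta-a\}=o(1),\qquad\mu\{\phi>\theta+a\}\le1-c .$$
So $\mu\{|\phi-\theta|\le a\}\ge c/2$ for small $\delta$. Lemma \ref{le:gap} yields $V\ge cR^{-(d-2)/2}e^{-\gamma Ra^2}$, which completes the proof.
\end{proof}

\section{Proofs of Theorem \ref{th:exp} and Corollary \ref{co:pos}}

\begin{proof}[Proof of Theorem \ref{th:exp}]
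After a rotation, $K$ contains $K_\theta$ for some $\theta\le\pi/4$. Every isotropic $\mu$ satisfies
$$\mu\{\phi\ge\theta/2\}\ge1-\frac1{d\cos^2(\theta/2)}>0 .$$
The lower bound follows from Lemma \ref{le:red}(b) and Lemma \ref{le:gap} with $a=\pi/2$.

For the upper bound, take a unit-norm tight frame $\{e_j\}_{j=1}^N$ and $0<c_0<1$ such that $|\ip{e_j,\zeta}|\le c_0$ for all $j$ and all $\zeta\in\Omega$. Define
$$d\mu(z)=\frac1N\sum_{j=1}^N\frac{e^{\rho\ip{e_j,z}}}{\I_d(\rho)}\,d\nu(z).$$
The second moment matrix of the $j$th summand is a linear combination of $e_je_j^T$ and $I$, with coefficients independent of $j$. Hence $\mu$ is isotropic.

Let $r\ge\rho$ and $\zeta\in\Omega$. Put $v=\rho e_j-ir\zeta$, and let $\lambda^2=v\cdot v=\rho^2-r^2-2i\rho r\ip{e_j,\zeta}$. By analytic continuation from real $v$,
$$\int e^{v\cdot z}z\,d\nu(z)=v\,\I_d'(\lambda)/\lambda .$$
The number $X=(\Re\lambda)^2$ satisfies $X(X+r^2-\rho^2)\le c_0^2\rho^2r^2$, which forces $X\le c_0\rho^2$. Also $|\lambda|^2\ge r^2-\rho^2$, so $1+|\lambda|\ge r/\rho$. From \eqref{eq:Iup}, \eqref{eq:Ilow} and $\I_d'(0)=0$ we obtain
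$$\|g_\mu(r\zeta)\|\le C\rho^{(d+2)/2}\,r^{-1/2}\,e^{-(1-\sqrt{c_0})\rho}.$$
Now sum in \eqref{eq:series} and apply Lemma \ref{le:red}(a).
\end{proof}

\begin{proof}[Proof of Corollary \ref{co:pos}]
For $d=2$, the set $K_+$ is a rotation of $K_{\pi/4}$. Here $\theta_2=\pi/4$ and $m(\pi/4)=1/(2\pi)$, so \eqref{eq:crit} gives the result.

For $d\ge3$, let $\mathbf 1=(1,\dots,1)^T$. The columns of $I-\frac2d\mathbf 1\mathbf 1^T$ form an orthonormal basis, and each has both a positive and a negative entry. Hence Theorem \ref{th:exp} applies.
\end{proof}

\end{document}
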